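# Gain Matching: Classifying the Exact Optimal Control Recipes for Fine-tuning Flow and Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward fine-tuning by stochastic optimal control involves four choices: a training noise, a control cost, a sampling noise, and the gain with which the learned correction enters the sampler. We determine all choices that generate the reward-tilted distribution. The cost must be the path KL divergence, the gain must be the average of the two noise variances, and the two variances together must have infinite integral. The result holds separately for every compactly supported data law with arbitrarily small Gaussian smoothing. It implies that the ODE sampler alone forces the memoryless schedule of Adjoint Matching, and it comes with a sharp lower bound on the error of other schedules. With the matched gain, however, training need not be memoryless. We show that the bias of every nonconstant reward is then exponential in the total noise, from above and from below.

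## 1 Introduction

Reward fine-tuning starts from a flow or diffusion model with sample law $p^{\rm base}$ and a reward $r$. Its goal is the *tilted distribution*

$$p^*_r(x)\propto p^{\rm base}(x)e^{r(x)}.\tag{1}$$

Domingo-Enrich, Drozdzal, Karrer and Chen (2024), hereafter DDKC, treat this as a stochastic optimal control (SOC) problem. Their Theorem 1 asserts that one training schedule, the *memoryless schedule* $\sigma^2=2\eta$, is required if the fine-tuned model is to generate (1) under every sampling schedule. The proof in their Appendix D.2 shows that this schedule suffices, but does not exclude others. The difficulty in a converse is that only the terminal law is prescribed, so errors made at different times might cancel.

Dandapanthula and Boffi (2026) give an exact ODE sampler whenever the training process has independent endpoints. They also compute the bias of other schedules for Gaussian and Gaussian mixture data with quadratic rewards. This leaves open whether independence during training is needed, and whether other costs or gains can be exact.

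We prove the following results.

(i) **A classification.** For each base model satisfying Assumption 1 below, we find all exact recipes. The class considered includes time-weighted costs, deterministic control and time-dependent guidance scales (Theorem 2).

(ii) **A sharp converse.** The worst-case relative error in total variation is at least the largest relative error in the gain, however short the time interval on which it occurs (Theorem 2). A wrong gain is already detected by rewards supported in any prescribed ball (Proposition 1).

(iii) **Exactness without memoryless training.** With the matched gain, the bias is of order $e^{-\Theta(N)}$, where $N$ is the total noise of training *and sampling* (Theorem 1). Every training schedule can therefore be made exact without an auxiliary model.

(iv) **A strengthening of DDKC's theorem.** For their recipe we list all exact pairs of schedules. Among positive training schedules, exactness of the ODE sampler alone forces $\sigma^2=2\eta$ (Corollary 1).

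Sections 2 and 3 fix the setting, Section 4 states the results, and Section 5 discusses earlier work. The proofs are in the appendices.

## 2 Preliminaries on the base model

Let $\alpha,\beta$ be continuous on $[0,1]$ and $C^1$ on $(0,1)$, with $\dot\alpha>0>\dot\beta$, $\alpha_0=\beta_1=0$ and $\alpha_1=\beta_0=1$. Let $p_t$ be the density of $\beta_t\bar X_0+\alpha_t\bar X_1$, where $\bar X_0\sim\mathcal N(0,I)$ and $\bar X_1\sim p^{\rm base}$ are independent. The Flow Matching velocity is

$$v^{\rm base}=\frac{\dot\alpha_t}{\alpha_t}x+\eta_t\nabla\log p_t,\qquad \eta_t=\beta_t\Big(\frac{\dot\alpha_t}{\alpha_t}\beta_t-\dot\beta_t\Big).$$

For any noise schedule $\sigma$, the SDE

$$dX_t=b_\sigma(X_t,t)\,dt+\sigma(t)\,dB_t,\qquad b_\sigma=v^{\rm base}+\tfrac12\sigma^2\nabla\log p_t,$$

has marginals $p_t$. This family covers Flow Matching, DDIM and DDPM (DDKC, Section 3). Note that $\int_0^1\eta=\infty$ and $\int_0^1\alpha^2\eta<\infty$.

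**Assumption 1.** $p^{\rm base}=\mu*\mathcal N(0,\tau^2I)$, where $\mu$ is a compactly supported probability measure on $\mathbb R^d$ and $\tau>0$.

This assumption is in force throughout. The measure $\mu$ may be discrete, multimodal or supported on a manifold, and $\tau$ may be arbitrarily small. Any model of bounded data that is stopped before the noise level reaches zero has this form.

Rewards belong to $C_b^\infty$, the bounded smooth functions with bounded derivatives of all orders. We write $\mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|$.

## 3 Fine-tuning recipes in a common notation

The training stage solves

$$\min_u\ \mathbb E\Big[\int_0^1\tfrac12|u|^2dt-r(X_1)\Big],\qquad dX_t=(b_\sigma+\omega(t)u)\,dt+\sigma(t)\,dB_t.\tag{2}$$

Let $h$ be the negative of the value function. The optimal control is $u^*=\omega\nabla h$, where

$$\partial_th+b_\sigma\cdot\nabla h+\tfrac12\sigma^2\Delta h+\tfrac12\omega^2|\nabla h|^2=0,\qquad h_1=r.\tag{3}$$

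The sampling stage uses a noise schedule $\hat\sigma$ and a *gain* $\gamma$:

$$d\hat X_t=\big(b_{\hat\sigma}+\gamma(t)\nabla h_t\big)\,dt+\hat\sigma(t)\,dB_t.\tag{4}$$

**Definition 1 (Recipe).** A recipe is a quadruple $(\sigma,\omega,\hat\sigma,\gamma)$ of nonnegative measurable functions of time such that, for some constant $K$ and some $\ell\in L^1(0,1)$,

$$\int_0^1\alpha_t^2(\sigma^2+\hat\sigma^2)\,dt<\infty,\qquad \omega^2\le K\sigma^2+\ell,\qquad \gamma\le K(\sigma^2+\hat\sigma^2)+\ell.\tag{5}$$

Its *matched gain* and *total noise* are

$$\gamma^*=\tfrac12(\sigma^2+\hat\sigma^2),\qquad N=\int_0^1(\sigma^2+\hat\sigma^2)\,dt\in[0,\infty].$$

The choice $\omega=\sigma$ gives DDKC's cost, which is the path KL divergence. A weighted cost $\frac12w(t)|u|^2$ corresponds to $\omega=\sigma/\sqrt w$, and deterministic control to $\sigma=0<\omega$. Training on $cr$ in place of $r$ amounts to multiplying $\omega^2$ and $\gamma$ by $c$.

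DDKC absorb the control into a velocity $v^{\rm finetune}$ and insert that velocity into the base sampler. This means that $(1+\sigma^2/2\eta)(v^{\rm finetune}-v^{\rm base})=\sigma u^*$. We call the result the *plug-in recipe*:

$$\omega=\sigma,\qquad \gamma^{\rm plug}=\sigma^2\,\frac{2\eta+\hat\sigma^2}{2\eta+\sigma^2}\le\sigma^2+\hat\sigma^2.\tag{6}$$

The coefficients may be singular at $t=0$. We therefore start (4) at a time $s>0$ from $p_s$, and let $p_r^{\rm out}$ be a weak limit point of the terminal law as $s\downarrow0$. All statements hold for every choice of limit point.

We call a recipe **exact** if, for every $r\in C_b^\infty$, equation (3) has a regular solution (Appendix A) and $p_r^{\rm out}=p_r^*$. For every recipe and every $\psi\in C_b^\infty$, such a solution and a limit point exist when $r=\theta\psi$ and $\theta>0$ is small (Appendix C).

## 4 Which recipes generate the tilted distribution

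### 4.1 The initial value function bias under the matched gain

We first take the KL cost and the matched gain. The only remaining source of error is then the initial law.

**Theorem 1 (Two-sided bound on the bias).** Let $r\in C_b^\infty$ be nonconstant. There is a constant $C$, depending only on the base model and $r$, such that every recipe with $\omega=\sigma$ and $\gamma=\gamma^*$ satisfies

$$C^{-1}e^{-CN}\le \mathrm{TV}(p_r^{\rm out},p_r^*)\le Ce^{-N/C}.$$

In particular, $p_r^{\rm out}=p_r^*$ if and only if $N=\infty$.

The proof is in Appendix B. The constant does not depend on either schedule, so noise counts comparably at all times and in both stages. When $\hat\sigma=\sigma$, the sampler is the optimally controlled process itself, and the theorem quantifies DDKC's initial value function bias.

Where $\sigma>0$, the matched sampler reads

$$d\hat X_t=\Big(b_{\hat\sigma}+\frac{\sigma^2+\hat\sigma^2}{2\sigma}\,u^*\Big)dt+\hat\sigma\,dB_t.\tag{7}$$

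It needs only the base model and the learned control. For example, one may train with $\sigma\equiv1$, which is not memoryless, and sample exactly from (1) by using (7) with $\hat\sigma^2=2\eta$.

### 4.2 The classification of exact recipes

To measure failure, we compare the error of a recipe with the error of not fine-tuning at all:

$$\mathcal E=\sup_{0\ne\psi\in C_c^\infty}\ \liminf_{\theta\downarrow0}\ \frac{\mathrm{TV}(p^{\rm out}_{\theta\psi},p^*_{\theta\psi})}{\mathrm{TV}(p^{\rm base},p^*_{\theta\psi})}.$$

The following is our main result. It is proved in Appendix C.

**Theorem 2 (Exact recipes).** Fix a base model and a recipe. The following are equivalent.

(a) The recipe is exact.

(b) For every $\psi\in C_c^\infty$, $\mathrm{TV}(p^{\rm out}_{\theta\psi},p^*_{\theta\psi})=o(\theta^2)$ as $\theta\downarrow0$.

(c) $\omega=\sigma$ and $\gamma=\frac12(\sigma^2+\hat\sigma^2)$ almost everywhere, and $N=\infty$.

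Moreover, every recipe satisfies

$$\mathcal E\ \ge\ \operatorname*{ess\,sup}_{t}\frac{|\gamma(t)-\gamma^*(t)|}{\gamma^*(t)},\tag{8}$$

with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. If $N<\infty$, then also $\mathcal E\ge1$. Equality holds in (8) when $N=\infty$ and $\gamma$ is a constant multiple of $\gamma^*$.

Thus a defect in one of the three conditions cannot be repaired by adjusting the others. A wrong gain or finite total noise produces a bias of order $\theta$. If these two are right but the cost is wrong, the bias is of order $\theta^2$.

The rewards that witness (8) concentrate in the tails of $p^{\rm base}$. The first-order failure itself occurs everywhere, as we show in Appendix D.

**Proposition 1 (Local rewards suffice).** Let $D\subset\mathbb R^d$ be any nonempty open set. If $\mathrm{TV}(p^{\rm out}_{\theta\psi},p^*_{\theta\psi})=o(\theta)$ for every $\psi\in C_c^\infty(D)$, then $\gamma=\gamma^*$ almost everywhere and $N=\infty$.

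### 4.3 The memoryless noise schedule revisited

**Corollary 1 (The plug-in recipe).** The recipe (6) is exact if and only if $N=\infty$ and, for almost every $t$,

$$\sigma(t)^2=2\eta_t\quad\text{or}\quad\hat\sigma(t)=\sigma(t).$$

In particular, let $\sigma>0$ and $\hat\sigma=0$. Then the recipe is exact if and only if $\sigma^2=2\eta$ almost everywhere, and

$$\mathcal E\ge\operatorname*{ess\,sup}_t\frac{|\sigma(t)^2-2\eta_t|}{\sigma(t)^2+2\eta_t}.$$

For $\sigma^2=2c\eta$ with a constant $c>0$, and $\hat\sigma=0$, we have $\mathcal E=|1-c|/(1+c)$.

*Proof.* Apply Theorem 2 together with the identity

$$\gamma^{\rm plug}-\gamma^*=\frac{(\sigma^2-\hat\sigma^2)(2\eta-\sigma^2)}{2(2\eta+\sigma^2)}.\qquad\square$$

Under Assumption 1, this contains both directions of DDKC's theorem, read as a statement about all rewards. The schedule $\sigma^2=2\eta$ is exact with every sampler. Conversely, exactness with just the two samplers $\hat\sigma\equiv0$ and $\hat\sigma\equiv1$ forces it, even if $\sigma$ is allowed to vanish.

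| Training $\sigma^2$ | Sampling $\hat\sigma^2$ | Plug-in gain | Matched gain |
|---|---|---|---|
| $2\eta$ | any | exact | exact |
| $2c\eta$, $0<c\neq1$ | $0$ | $\mathcal E=\lvert1-c\rvert/(1+c)$ | exact |
| $1$ | $2\eta$ | not exact | exact |
| integrable | integrable | $\mathcal E\ge1$ | $\mathcal E\ge1$ |

*Table 1: Examples with the KL cost $\omega=\sigma$.*

## 5 Related work

**Noise schedules for fine-tuning.** The implication (c)$\Rightarrow$(a) is known when training is memoryless. DDKC give the cases $\sigma^2=2\eta$ and $\hat\sigma=\sigma$, and Dandapanthula and Boffi (2026) give the case $\hat\sigma=0$. The matched gain comes from the classical splitting of a drift into current and osmotic velocities (Nelson, 1967), and we do not claim the formula as new. Our contributions are its necessity, the necessity of the KL cost, the criterion $N=\infty$, and the quantitative bounds.

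Lee et al. (2026) single out the memoryless schedule by comparing drift coefficients. Our converse assumes only that the terminal laws agree. Sheng et al. (2025) study the gap in expected reward between stochastic training and deterministic sampling.

**Other ways to remove the bias.** Uehara et al. (2024) learn a tilted initial law by solving a second control problem. Liu et al. (2025) learn a corrector to the terminal cost. Domingo-Enrich, Du and Albergo (2026) allow arbitrary noise through thermodynamic objectives with prescribed intermediate marginals. These methods lie outside Definition 1.

**Other control costs.** Beyler and Bach (2026) use time-weighted costs, and Guo et al. (2026) and Huang et al. (2026) use deterministic control. These works do not aim to reproduce (1) exactly. Theorem 2 shows that no choice of schedules or gain can make such quadratic objectives do so.

**Techniques.** Appendix B uses reflection coupling with a concave distance (Lindvall and Rogers, 1986; Eberle, 2016), which Conforti (2023) applied to control problems. It also uses Bernstein's method and the Dirichlet quotient argument for backward uniqueness (Bardos and Tartar, 1973; see also Colding and Minicozzi, 2020). The fixed-point map in Lemma 2 is DDKC's lean adjoint regression.

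## 6 Conclusion

Exact SOC fine-tuning requires the KL cost, the matched gain and infinite total noise, and these conditions suffice. The noise may be supplied during training or during sampling. The memoryless schedule is the one for which the plug-in gain is matched for every sampler.

Our results concern exact optimizers in continuous time with scalar, state-independent schedules. They do not cover $\tau=0$, discretization error or learning error. The constants in Theorem 1 depend on the dimension and the reward.

## References

- C. Bardos and L. Tartar. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.* 50, 1973.
- E. Beyler and F. Bach. Weighted Adjoint Matching: Finetuning flow matching models with time-dependent control cost. arXiv:2610.20035, 2026.
- T. H. Colding and W. P. Minicozzi II. Parabolic frequency on manifolds. arXiv:2002.11015, 2020.
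- G. Conforti. Coupling by reflection for controlled diffusion processes: Turnpike property and large time behavior of Hamilton–Jacobi–Bellman equations. *Ann. Appl. Probab.* 33, 2023.
- S. Dandapanthula and N. M. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884, 2026.
- C. Domingo-Enrich, M. Drozdzal, B. Karrer and R. T. Q. Chen. Adjoint Matching: Fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. arXiv:2409.08861, 2024.
- C. Domingo-Enrich, Y. Du and M. S. Albergo. A unified perspective on fine-tuning and sampling with diffusion and flow models. arXiv:2605.00229, 2026.
- A. Eberle. Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields* 166, 2016.
- Z. Guo, J. Sheng, D. D. Yao and W. Tang. Improved techniques for fine-tuning flow models via adjoint matching: a deterministic control pipeline. arXiv:2605.06583, 2026.
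- J. Y. Huang, J. Lin, S. Shah, K. Nair and N. M. Boffi. How to guide your flow: Few-step alignment via flow map reward guidance. arXiv:2604.27147, 2026.
- J. Lee, J. Chang, J. Kim and J. C. Ye. Reward Score Matching: Unifying reward-based fine-tuning for flow and diffusion models. arXiv:2604.17415, 2026.
- T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14, 1986.
- G.-H. Liu, J. Choi, Y. Chen, B. K. Miller and R. T. Q. Chen. Adjoint Schrödinger Bridge Sampler. arXiv preprint, 2025.
- E. Nelson. *Dynamical Theories of Brownian Motion.* Princeton University Press, 1967.
- J. Sheng, H. Zhao, H. Chen, D. D. Yao and W. Tang. Understanding sampler stochasticity in diffusion RLHF. arXiv:2510.10767, 2025.
- M. Uehara et al. Fine-tuning of continuous-time diffusion models as entropy-regularized control. arXiv:2402.15194, 2024.

## Appendix A. Normalized coordinates

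Put $S_t=(\beta_t^2+\tau^2\alpha_t^2)^{1/2}$ and $a_t=\alpha_t/S_t$. The function $S$ lies between two positive constants, $a$ increases from $0$ to $1/\tau$, and $\dot a/a=\eta/S^2$. From now on we use the variable $y=x/S_t$ and keep the names $p_t,h,r$. This changes neither total variation nor the classes of rewards. Set

$$\varepsilon=\frac{\sigma^2}{2S^2},\qquad\hat\varepsilon=\frac{\hat\sigma^2}{2S^2},\qquad k=\frac{\omega^2}{2S^2},\qquad g=\frac{\gamma}{S^2}.$$

The conditions $\omega=\sigma$ and $\gamma=\gamma^*$ become $k=\varepsilon$ and $g=\varepsilon+\hat\varepsilon$.

We write $\|\cdot\|$ for the supremum norm in $y$. For a density $\pi$, we write $\pi(f)=\int f\pi$ and $L^\pi=\Delta+\nabla\log\pi\cdot\nabla$.

Now $p_t$ is the law of $G+a_tZ$, with $G\sim\mathcal N(0,I)$ and $Z\sim\mu$ independent. Fix $R\ge1$ with $|Z|\le R$, and let

$$m_t(y)=\mathbb E[Z\mid G+a_tZ=y]=\frac{\int\xi\, e^{a_t\xi\cdot y-a_t^2|\xi|^2/2}\mu(d\xi)}{\int e^{a_t\xi\cdot y-a_t^2|\xi|^2/2}\mu(d\xi)}.$$

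The derivative $\nabla^jm_t$ is $a_t^j$ times a posterior cumulant of $Z$, so $\|\nabla^jm_t\|\le C_ja_t^j$. Also

$$\nabla\log p_t=-y+a_tm_t,\qquad\partial_tp_t+\nabla\cdot(p_t\dot a_tm_t)=0.$$

The uncontrolled training process has noise coefficient $\sqrt{2\varepsilon}$ and drift

$$b=\dot am+\varepsilon\nabla\log p=-\varepsilon y+n,\qquad n=(\dot a+\varepsilon a)m.$$

Let $P_t$ be its transition operator from time $t$ to time $1$, so that $p_t(P_t\psi)=p_1(\psi)$. Put $E_t=\int_t^1\varepsilon$ and $z_t=e^{-E_t}$. Define $\hat b,\hat n,\hat P,\hat E,\hat z$ in the same way from $\hat\varepsilon$, and set

$$\rho_t=z_t\hat z_t,\qquad\text{so that}\quad\dot\rho=(\varepsilon+\hat\varepsilon)\rho.$$

Then $\rho_t>0$ for $t>0$, and $\rho_0=0$ exactly when $N=\infty$. Equations (3) and (4) become

$$\partial_th+b\cdot\nabla h+\varepsilon\Delta h+k|\nabla h|^2=0,\qquad h_1=r,\tag{9}$$

$$d\hat Y_t=(\hat b+g\nabla h)\,dt+\sqrt{2\hat\varepsilon}\,dB_t.\tag{10}$$

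**Regularity.** We call a function $f$ *regular* if the following holds on each interval $[s,1]$ with $s>0$. All $\nabla^jf$, $j\ge0$, are bounded and absolutely continuous in $t$, and $|\partial_t\nabla^jf|\le\ell_j(t)(1+|y|)$ with $\ell_j$ integrable. We call a drift *smooth* if its value at $0$ and the supremum norms of its spatial derivatives of positive order are integrable on these intervals.

Our SDEs have smooth drifts and additive noise. Subtracting the noise turns them into ODEs, whose flows have deterministic bounds on all derivatives. Their Kolmogorov and Feynman–Kac functions with $C_b^\infty$ data are therefore regular and solve the backward equations, and Itô's formula applies to them. By the usual verification argument, a regular solution of (9) is the negative value function, and so is unique. Gaussian tails justify all integrations by parts below.

**The tilted marginals.** For a regular solution $h$, let $q_t\propto p_te^{h_t}$ be normalized, so that $q_1=p_r^*$. Put $w^h=\dot am+\varepsilon\nabla h$. From (9) and $\nabla\cdot(q\nabla h)=q(L^ph+|\nabla h|^2)$ we get

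$$\partial_tq+\nabla\cdot(qw^h)=-(k-\varepsilon)\big(|\nabla h|^2-q(|\nabla h|^2)\big)q.\tag{11}$$

When $g=\varepsilon+\hat\varepsilon$, the generator of (10) is

$$w^h\cdot\nabla+\hat\varepsilon L^q.\tag{12}$$

## Appendix B. Proof of Theorem 1: the bias under the matched gain

### B.1 Upper and lower bounds on the loss of memory

**Lemma 1.** Let $\pi_t$, $t\in[s,1]$, be probability densities with $\partial_t\pi+\nabla\cdot(\pi w)=0$ and $\nabla\log\pi_t=-y+\zeta_t$, where $w$ is a smooth drift and $\zeta$ is regular. Let $\varepsilon\geq0$ be integrable on $[s,1]$, and let $f$ be a regular solution of

$$\partial_tf+w\cdot\nabla f+\varepsilon L^\pi f=0.$$

Suppose that $\|\zeta_t\|\le M$ and $\int_s^1\|\nabla w\|\le M$, with $M\ge1$. Then the following hold with $c,C>0$ depending only on $M$ and $d$.

(a) $\|\nabla f_t\|\le Ce^{-cE_t}\|\nabla f_1\|$.

(b) If also $\|\nabla\zeta_t\|+\|\nabla^2\zeta_t\|\le M$ and $\int_s^1\|\nabla^2w\|\le M$, then $\|\nabla^2f_t\|\le Ce^{-cE_t}(\|\nabla f_1\|+\|\nabla^2f_1\|)$.

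(c) Let $V_t=\mathrm{Var}_{\pi_t}f_t$ and $D_t=\pi_t(|\nabla f_t|^2)$. If $V_1>0$ and $\Lambda=e^{2M}D_1/V_1$, then $D_t/V_t\le\Lambda$ and $V_t\ge V_1e^{-2\Lambda E_t}$.

*Proof.* (a) Start two copies of the diffusion with generator $w\cdot\nabla+\varepsilon L^\pi$ at time $t$. Couple them by reflection until they meet, and let them coincide afterwards. Before they meet, their distance $x$ satisfies

$$dx\le\big[\|\nabla w\|x+\varepsilon(2M-x)\big]dt+\sqrt{8\varepsilon}\,dB'$$

for a scalar Brownian motion $B'$. The function $\Psi(x)=x+M^{-1}e^{4M^2}(1-e^{-Mx})$ is increasing and concave. It satisfies $x\le\Psi(x)\le(1+e^{4M^2})x$ and $x\Psi'\le\Psi$. Treating $x\le4M$ and $x\ge4M$ separately gives

$$4\Psi''+(2M-x)\Psi'\le2M-x-2Me^{4M^2-Mx}\le-x/2\le-c\Psi,$$

with $c=(2+2e^{4M^2})^{-1}<1/4$. Itô's formula yields $\mathbb E\Psi(x_1)\le e^{M-cE_t}\Psi(x_t)$. The values of $f_t$ at the two starting points differ by at most $\|\nabla f_1\|\,\mathbb Ex_1$, which proves (a).

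(b) Let $\mathcal A=\partial_t+w\cdot\nabla+\varepsilon L^\pi$ and $\ell=\|\nabla w\|+\|\nabla^2w\|$. Differentiating the equation once and twice gives, for some $C_0\ge1$,

$$\mathcal A|\nabla f|^2\ge2\varepsilon|\nabla^2f|^2-C_0(\ell+\varepsilon)|\nabla f|^2,$$

$$\mathcal A|\nabla^2f|^2\ge-C_0(\ell+\varepsilon)\big(|\nabla^2f|^2+|\nabla f|^2\big).$$

Hence $H=|\nabla^2f|^2+C_0|\nabla f|^2$ satisfies $\mathcal AH\ge(\varepsilon-C\ell)H-C\varepsilon|\nabla f|^2$. By Itô's formula,

$$\|H_t\|\le Ce^{-E_t}\|H_1\|+C\int_t^1e^{-(E_t-E_{t'})}\varepsilon_{t'}\|\nabla f_{t'}\|^2dt'.$$

Inserting (a) and using $2c<1$ proves (b).

(c) The mean $\pi_t(f_t)$ is constant. Integration by parts gives

$$\dot V=2\varepsilon D,\qquad\dot D=2\varepsilon\,\pi\big((L^\pi f)^2\big)-2\pi\big(\nabla f\cdot(\nabla w)\nabla f\big).$$

Since $D=-\pi\big((f-\pi(f))L^\pi f\big)$, Cauchy–Schwarz gives $D^2\le V\pi((L^\pi f)^2)$. So $\frac{d}{dt}(D/V)\ge-2\|\nabla w\|D/V$ wherever $V>0$. Integrating backward from $1$ gives $D/V\le\Lambda$, and then $V_t\ge V_1e^{-2\Lambda E_t}$. The last bound also shows that $V$ never reaches zero. $\square$

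### B.2 Applying the lemma to both stages

Let $k=\varepsilon$ and $g=\varepsilon+\hat\varepsilon$. Add a constant to $r$ so that $p_1(e^r)=1$. In this subsection, constants depend only on the base model and $r$.

*Training.* Put $f_t=P_te^r$. Then $h=\log f$ solves (9), $q_t=f_tp_t$, and $C^{-1}\le f\le C$. Lemma 1 with $\pi=p$, $w=\dot am$ and $\zeta=am$ gives

$$\|\nabla h_t\|+\|\nabla^2h_t\|\le Ce^{-cE_t},\tag{13}$$

$$p_t(|\nabla f_t|^2)\le C\,\mathrm{Var}_{p_t}f_t,\qquad\mathrm{Var}_{p_t}f_t\ge C^{-1}e^{-CE_t}.\tag{14}$$

Since $\int_0^1\varepsilon e^{-cE_t}dt\le1/c$, estimate (13) bounds both $\int_0^1\|\nabla w^h\|$ and $\|\nabla\log q_t+y\|$ independently of the schedules.

*Sampling.* Fix $s>0$ and let $U$ solve

$$\partial_tU+w^h\cdot\nabla U=\hat\varepsilon L^qU,\qquad U_s=1/f_s.$$

After reversing time, this is a Kolmogorov equation. It therefore has a regular solution, with $C^{-1}\le U\le C$. By (11), it is of the form treated in Lemma 1, with $\pi=q$, $w=-w^h$ and noise $\hat\varepsilon$.

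Let $\phi_t$ be any regular solution of the sampler's backward equation. By (11), (12) and the symmetry of $L^q$, the quantity $q_t(U_t\phi_t)$ is constant. As $U_sq_s=p_s$, the sampler started from $p_s$ has terminal law $U_1q_1$.

Lemma 1(a) and (13) give $\|\nabla U_1\|\le Ce^{-c(E_s+\hat E_s)}$, after decreasing $c$. Since $q_1(U_1)=1$ and $q_1$ has a finite first moment,

$$\mathrm{TV}(U_1q_1,q_1)\le Ce^{-c(E_s+\hat E_s)}.$$

For the lower bound, write variances using two independent copies. The bounds $C^{-1}\le f_s\le C$ then show that $\mathrm{Var}_{q_s}U_s$ and $\mathrm{Var}_{p_s}f_s$ are comparable. So are $q_s(|\nabla U_s|^2)$ and $p_s(|\nabla f_s|^2)$. Lemma 1(c) and (14) now give $\mathrm{Var}_{q_1}U_1\ge C^{-1}e^{-C(E_s+\hat E_s)}$. Because $|U_1-1|\le C$,

$$\mathrm{TV}(U_1q_1,q_1)\ge C^{-1}e^{-C(E_s+\hat E_s)}.$$

Finally, the functions $U_1$ are bounded and Lipschitz uniformly in $s$. By Arzelà–Ascoli, limit points as $s\downarrow0$ exist, and each weak limit point is a limit point in total variation. Both bounds pass to the limit, and $E_0+\hat E_0$ is comparable to $N$. $\square$

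## Appendix C. Proof of Theorem 2: the classification

We expand the bias to second order in the reward. We then test the two coefficients against functions that separate the contributions of different times. Constants may now depend on the recipe and the test functions, but not on $\theta$, $t$ or the starting time.

By (5) and the monotonicity of $\rho$,

$$\int_0^1\big(\|\nabla^jn\|+\|\nabla^j\hat n\|\big)<\infty\ \ (j\ge1),\qquad\int_0^1(k+\varepsilon)z<\infty,\qquad\int_0^tg\rho\le C\rho_t.\tag{15}$$

For a path $Y$ on $[t,1]$, let $J[Y]$ be the value at time $1$ of the solution of $\dot J_s=\nabla n_s(Y_s)J_s$ with $J_t=I$. By (15), $J[Y]$ is bounded and has bounded derivatives of all orders with respect to $Y$ in the uniform norm. The Jacobian of the uncontrolled flow is $z_tJ[Y]$, so

$$\nabla P_t\psi(y)=z_t\,\mathbb E\big[J[Y]^\top\nabla\psi(Y_1)\mid Y_t=y\big].\tag{16}$$

In particular, $|\nabla P_t\psi|\le Cz_tP_t|\nabla\psi|$ and $\|\nabla^2P_t\psi\|\le Cz_t$. The same statements hold with hats.

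### C.1 The value function for small rewards

**Lemma 2.** Let $\psi\in C_b^\infty$. For small $\theta>0$, equation (9) with $r=\theta\psi$ has a regular solution, and

$$\|h_t\|\le C\theta,\qquad\|\nabla h_t\|+\|\nabla^2h_t\|\le C\theta z_t,\qquad\|\nabla h_t-\theta\nabla P_t\psi\|\le C\theta^2z_t.$$

*Proof.* For a field $A$, put $\|A\|_*=\sup_t\|A_t\|/z_t$. Let $Y^A$ have drift $b+2kA$ and noise coefficient $\sqrt{2\varepsilon}$, and define

$$(TA)_t(y)=\theta z_t\,\mathbb E\big[J[Y^A]^\top\nabla\psi(Y_1^A)\mid Y_t^A=y\big].$$

Consider spatially smooth fields with $\|A\|_*,\|\nabla A\|_*\le1$. The Jacobian of the drift is $-\varepsilon I$ plus a term with a fixed integrable bound. Grönwall's inequality therefore bounds the derivative of the flow, and gives $\sup|Y^A-Y^{A'}|\le C\|A-A'\|_*$. Hence

$$\|TA\|_*+\|\nabla TA\|_*\le C\theta,\qquad\|TA-TA'\|_*\le C\theta\|A-A'\|_*.$$

For small $\theta$, the iterates of $T$ starting from $0$ stay in this set and converge to a fixed point $A$.

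To see that $A$ is smooth, let $j\ge2$ and suppose that the derivatives of the iterates of order less than $j$ are uniformly bounded in $\|\cdot\|_*$. The $j$-th derivative of the field enters the $j$-th variational equation linearly. So every iterate $A'$ satisfies

$$\|\nabla^j(TA')_t\|\le C_jz_t\Big(1+\int_t^1k_s\|\nabla^jA'_s\|\,ds\Big).$$

This inequality preserves the bound $C_jz_t\exp(C_j\int_t^1kz)$. By induction on $j$, all derivatives of the iterates are uniformly bounded, and hence so are those of $A$.

By the Feynman–Kac formula,

$$\partial_tA+(b+2kA)\cdot\nabla A+\varepsilon\Delta A+(\nabla b)^\top A=0,\qquad A_1=\theta\nabla\psi.$$

Define $h_t(y)=\mathbb E\big[\theta\psi(Y_1^A)-\int_t^1k_s|A_s(Y_s^A)|^2ds\mid Y^A_t=y\big]$. It is regular, it is bounded by $C\theta$, and it solves

$$\partial_th+(b+2kA)\cdot\nabla h+\varepsilon\Delta h=k|A|^2.$$

Differentiating and subtracting shows that $Q=\nabla h-A$ solves

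$$\partial_tQ+(b+2kA)\cdot\nabla Q+\varepsilon\Delta Q+(\nabla b+2k\nabla A)^\top Q=0,\qquad Q_1=0.$$

Itô's formula and Grönwall's inequality give $Q=0$, so $h$ solves (9). The last estimate follows from $T0=\theta\nabla P\psi$ and $\|TA-T0\|_*\le C\theta\|A\|_*$. $\square$

### C.2 The first two coefficients of the bias

For $\psi,\chi,\phi\in C_b^\infty$, define

$$\mathcal B_1(\psi,\phi)=\int_0^1g\;p_t(\nabla P_t\psi\cdot\nabla\hat P_t\phi)\,dt-\mathrm{Cov}_{p_1}(\psi,\phi),$$

$$\mathcal B_2(\psi,\chi;\phi)=\int_0^1(k-\varepsilon)\,\mathrm{Cov}_{p_t}(\nabla P_t\psi\cdot\nabla P_t\chi,\hat P_t\phi)\,dt.$$

By (15), (16) and Jensen's inequality, both forms are continuous in $\psi$ and $\chi$ for the norm of $H^1(p_1)$. They therefore extend, by the same formulas, to linear and exponential functions. Such functions are $H^1(p_1)$-limits of their smooth cutoffs.

**Lemma 3.** Let $r=\theta\psi$ with $\psi\in C_b^\infty$, and let $\phi\in C_b^\infty$.

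(a) $p_r^{\rm out}(\phi)-p_r^*(\phi)=\theta\mathcal B_1(\psi,\phi)+O(\theta^2)$.

(b) If $g=\varepsilon+\hat\varepsilon$ and $\rho_0=0$, then $\mathrm{TV}(p_r^{\rm out},p_r^*)=O(\theta^2)$, and the difference in (a) equals $\theta^2\mathcal B_2(\psi,\psi;\phi)+O(\theta^3)$.

*Proof.* Let $\hat Y^\theta$ solve (10). Let $\hat Y^0$ be the uncontrolled sampler with the same noise and the same initial point at time $s$. Grönwall's inequality for $\hat z_t(\hat Y^\theta_t-\hat Y^0_t)$, together with Lemma 2 and (15), gives

$$|\hat Y_t^\theta-\hat Y_t^0|\le\frac{C\theta}{\hat z_t}\int_0^tg\rho\le C\theta.\tag{17}$$

If the initial point has law $p_s$, then $\hat Y^0_t\sim p_t$. In particular, the terminal laws of $\hat Y^\theta$ are tight as $s\downarrow0$.

(a) Itô's formula for $\hat P_t\phi(\hat Y_t^\theta)$ gives

$$\mathbb E\phi(\hat Y_1^\theta)-p_1(\phi)=\int_s^1g\,\mathbb E\big[(\nabla h_t\cdot\nabla\hat P_t\phi)(\hat Y_t^\theta)\big]dt.$$

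Replace $\nabla h_t$ by $\theta\nabla P_t\psi$, and then $\hat Y^\theta_t$ by $\hat Y^0_t$. By Lemma 2, (16) and (17), each replacement changes the expectation by at most $C\theta^2\rho_t$. Let $s\downarrow0$ and subtract $p_r^*(\phi)-p_1(\phi)=\theta\,\mathrm{Cov}_{p_1}(\psi,\phi)+O(\theta^2)$.

(b) Put $\phi_t(y)=\mathbb E[\phi(\hat Y_1^\theta)\mid\hat Y_t^\theta=y]$. By (11) and (12), $\frac d{dt}q_t(\phi_t)=-(k-\varepsilon)\mathrm{Cov}_{q_t}(|\nabla h_t|^2,\phi_t)$. Hence

$$p_s(\phi_s)-p_r^*(\phi)=-\mathrm{Cov}_{p_s}(q_s/p_s,\phi_s)+\int_s^1(k-\varepsilon)\,\mathrm{Cov}_{q_t}(|\nabla h_t|^2,\phi_t)\,dt.\tag{18}$$

Lemma 2 gives $\|\nabla(q_s/p_s)\|\le Cz_s$. It also gives $\int_s^1g\|\nabla^2h\|\le C_1\theta(1+\hat E_s)$, where $C_1$ does not depend on $\phi$. When $C_1\theta\le1/2$, the variational equation of (10) then yields $\|\nabla\phi_s\|\le C\hat z_s^{1/2}$. The second moments of $p_s$ are bounded, so the first term on the right of (18) is $O(\rho_s^{1/2})$. It vanishes as $s\downarrow0$.

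The integral in (18) is at most $C\theta^2\|\phi\|$ in absolute value, with $C$ independent of $\phi$. This proves the total variation bound. For the expansion, insert the uniform estimates

$$q_t/p_t=1+O(\theta),\qquad\phi_t=\hat P_t\phi+O(\theta),\qquad|\nabla h_t|^2=\theta^2|\nabla P_t\psi|^2+O(\theta^3z_t^2),$$

which follow from Lemma 2 and (17). $\square$

### C.3 Separating the contributions of different times

Let $\xi^*$ be a point of maximal norm in $\operatorname{supp}\mu$, and put $\mathbf e=\xi^*/|\xi^*|$. If $\mu=\delta_0$, take any unit vector. Then $\xi^*$ is the unique maximizer of $\mathbf e\cdot\xi$ on the support.

Suppose that $s>0$, $\lambda\to\infty$ and $y/\lambda\to c\,\mathbf e$ with $c>0$. Outside any fixed neighborhood of $\xi^*$, the weight $e^{a_s\xi\cdot y}$ is exponentially smaller than on a sufficiently small neighborhood of $\xi^*$, which has positive mass. The posterior of $Z$ thus concentrates at $\xi^*$, and

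$$\nabla m_s(y)=a_s\mathrm{Cov}(Z\mid G+a_sZ=y)\longrightarrow0.\tag{19}$$

For $\Phi\in C_b^\infty(\mathbb R)$, put

$$\psi_\lambda(y)=\frac{e^{\lambda\mathbf e\cdot y}}{p_1(e^{\lambda\mathbf e\cdot y})},\qquad\chi(y)=\mathbf e\cdot y,\qquad\phi_\lambda(y)=\Phi(\mathbf e\cdot y/\lambda).$$

The next lemma says that, for the reward $\psi_\lambda$, an error made at time $t$ appears in the output near $\lambda\rho_t\mathbf e$. This is what prevents cancellation between times.

**Lemma 4.** As $\lambda\to\infty$,

$$\mathcal B_1(\psi_\lambda,\phi_\lambda)\to\int_0^1g\rho_t\,\Phi'(\rho_t)\,dt-\big(\Phi(1)-\Phi(0)\big),$$

$$\lambda^{-1}\mathcal B_2(\psi_\lambda,\chi;\phi_\lambda)\to\int_0^1(k-\varepsilon)z_t^2\big(\Phi(\rho_t)-\Phi(0)\big)dt.$$

*Proof.* Fix $t\in(0,1)$. From the common point $G+a_tZ$ at time $t$, run three uncontrolled processes with independent Brownian motions. Two of them, $Y$ and $Y'$, follow the training dynamics, and $\hat Y$ follows the sampling dynamics.

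Let $O,O',\hat O$ be the Ornstein–Uhlenbeck processes obtained by deleting $n$ or $\hat n$ from the drifts and starting at $G$. Since

$$d\big(z_s(Y_s-O_s)\big)=m_s(Y_s)\,d(z_sa_s),$$

we have $|Y_s-O_s|\le Ra_s\le R/\tau$. The same bound holds for the other two pairs.

The variables $O_s,O'_s,\hat O_s$ are standard Gaussian and are jointly Gaussian with $O_1$. Their correlations with $O_1$ are the positive numbers

$$z_s,\qquad z_t^2/z_s,\qquad\rho_t/\hat z_s.\tag{20}$$

Let $\mathbb P_\lambda=\psi_\lambda(Y_1)\,\mathbb P$, which is a probability measure. Its density is at most $e^{2\lambda R/\tau}e^{\lambda\mathbf e\cdot O_1-\lambda^2/2}$. Under the tilt by the second factor, a variable $\Gamma$ among the three, with correlation $c$, has law $\mathcal N(\lambda c\,\mathbf e,I)$. Thus, for every $\delta>0$,

$$\mathbb P_\lambda(|\Gamma/\lambda-c\,\mathbf e|>\delta)\le e^{2\lambda R/\tau}\,\mathbb P(|G|>\delta\lambda)\to0.$$

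So $Y_s/\lambda$, $Y'_s/\lambda$ and $\hat Y_s/\lambda$ converge in $\mathbb P_\lambda$-probability to the numbers (20) times $\mathbf e$.

By (19), (15) and dominated convergence, $\mathbb E_\lambda\int_t^1|\nabla n_s(Y_s)|\,ds\to0$, and likewise for $Y'$ and $\hat Y$. Hence the bounded matrices $J=J[Y]$, $J'=J[Y']$ and $\hat J=\hat J[\hat Y]$ tend to $I$ in probability.

Formula (16) and conditional independence now give

$$p_t(\nabla P_t\psi_\lambda\cdot\nabla\hat P_t\phi_\lambda)=\rho_t\,\mathbb E_\lambda\big[(J^\top\mathbf e\cdot\hat J^\top\mathbf e)\,\Phi'(\mathbf e\cdot\hat Y_1/\lambda)\big]\to\rho_t\Phi'(\rho_t).$$

Since $p_1(\phi_\lambda)\to\Phi(0)$, they also give

$$\begin{aligned}\lambda^{-1}\mathrm{Cov}_{p_t}(\nabla P_t\psi_\lambda\cdot\nabla P_t\chi,\hat P_t\phi_\lambda)&=z_t^2\,\mathbb E_\lambda\big[(J^\top\mathbf e\cdot J'^\top\mathbf e)\big(\phi_\lambda(\hat Y_1)-p_1(\phi_\lambda)\big)\big]\\&\to z_t^2\big(\Phi(\rho_t)-\Phi(0)\big).\end{aligned}$$

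These expressions are bounded by $C\rho_t$ and $Cz_t^2$, uniformly in $\lambda$. By (15), we may pass to the limit in the time integrals. Finally,

$$\mathrm{Cov}_{p_1}(\psi_\lambda,\phi_\lambda)=\mathbb E_\lambda\phi_\lambda(Y_1)-p_1(\phi_\lambda)\to\Phi(1)-\Phi(0).\qquad\square$$

### C.4 Completing the proof

*The lower bounds on $\mathcal E$.* We may assume that $\mathcal E<\infty$. For nonnegative $\psi\in C_c^\infty$,

$$\mathrm{TV}(p_1,p^*_{\theta\psi})=\tfrac\theta2\,p_1\big(|\psi-p_1(\psi)|\big)+O(\theta^2)\le\theta p_1(\psi)+O(\theta^2).$$

Lemma 3(a) and the definition of $\mathcal E$ therefore give

$$|\mathcal B_1(\psi,\phi)|\le\mathcal E\,p_1(\psi)\,(\sup\phi-\inf\phi).$$

By taking cutoffs, this also holds for $\psi_\lambda$, which has mean $1$. Let $\nu$ be the image of the finite measure $g\rho\,dt$ under $t\mapsto\rho_t$. Lemma 4 gives, whenever $\Phi'\in C_c^\infty(\mathbb R)$,

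$$\Big|\int\Phi'\,d\nu-\int_0^1\Phi'(x)\,dx\Big|\le\mathcal E\int_{\mathbb R}|\Phi'|.$$

So $\nu-\mathrm{Leb}|_{[0,1]}$ has a density bounded by $\mathcal E$. If $N<\infty$, then $\nu$ vanishes on the nonempty interval $[0,\rho_0)$, and hence $\mathcal E\ge1$.

In all cases $\nu$ has no atoms. Since $\rho$ is monotone and $g\geq0$, it follows that $\nu([\rho_s,\rho_t])=\int_s^tg\rho$ for $0<s<t$. Also $\rho_t-\rho_s=\int_s^t(\varepsilon+\hat\varepsilon)\rho$. Therefore

$$\Big|\int_s^t(g-\varepsilon-\hat\varepsilon)\rho\Big|\le\mathcal E\int_s^t(\varepsilon+\hat\varepsilon)\rho.\tag{21}$$

Lebesgue differentiation gives (8).

*(c)$\Rightarrow$(a)$\Rightarrow$(b).* The first implication is Theorem 1, constant rewards being trivial. The second is immediate.

*(b)$\Rightarrow$(c).* Condition (b) gives $\mathcal E=0$. By the lower bounds, $g=\varepsilon+\hat\varepsilon$ and $N=\infty$. Lemma 3(b) then gives $\mathcal B_2(\psi,\psi;\phi)=0$ for all $\psi\in C_c^\infty$. By polarization and continuity, $\mathcal B_2(\psi_\lambda,\chi;\phi_\lambda)=0$.

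Apply Lemma 4 with $\Phi\in C_c^\infty((0,\infty))$. It shows that the finite measures $kz^2dt$ and $\varepsilon z^2dt$ on $(0,1)$ have the same image under $\rho$. Each level set of $\rho$ is an interval on which $\varepsilon=0$ almost everywhere, so this common image has no atoms. Evaluating it on $[\rho_s,\rho_t]$ gives $\int_s^tkz^2=\int_s^t\varepsilon z^2$ for all $0<s<t$. Hence $k=\varepsilon$ almost everywhere.

*The equality case.* Let $N=\infty$ and $g=c(\varepsilon+\hat\varepsilon)$. If $c=0$, the output is $p_1$ and $\mathcal E=1$. If $c>0$, then $ch$ solves (9) with coefficient $k/c$ and reward $c\theta\psi$, and (10) is the matched sampler for that problem. Lemma 3(b) shows that the output is within $O(\theta^2)$ of $p^*_{c\theta\psi}$ in total variation. Since

$$\mathrm{TV}(p^*_{c\theta\psi},p^*_{\theta\psi})=|c-1|\,\mathrm{TV}(p_1,p^*_{\theta\psi})+O(\theta^2),$$

we obtain $\mathcal E=|c-1|$. $\square$

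## Appendix D. Proof of Proposition 1: local rewards

By Lemma 3(a), $\mathcal B_1(\psi,\phi)=0$ for all $\psi\in C_c^\infty(D)$ and $\phi\in C_b^\infty$. We extend $\mathcal B_1$ complex-linearly and take $\phi(y)=e^{ic\,\mathbf e\cdot y}$ with $c\in\mathbb R$. We will show that $\mathcal B_1(\cdot,\phi)$ is integration against a real-analytic function.

*Duality.* Let $\check Y$ start at $y$ at time $1$ and run in reversed time, with drift $-\varepsilon y+(\varepsilon a-\dot a)m$ and noise coefficient $\sqrt{2\varepsilon}$. Put $P_t^*F(y)=\mathbb EF(\check Y_t)$.

The function $U_s=\mathbb E[F(\check Y_t)\mid\check Y_s=\cdot\,]$ solves $\partial_sU+\dot am\cdot\nabla U=\varepsilon L^pU$. Thus $p_s(U_sP_s\psi)$ is constant on $[t,1]$, which gives $p_t(F\,P_t\psi)=p_1(\psi\,P_t^*F)$. Taking $F_t=L^{p_t}\hat P_t\phi$ and integrating by parts,

$$p_t(\nabla P_t\psi\cdot\nabla\hat P_t\phi)=-p_1(\psi\,P_t^*F_t).\tag{22}$$

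*Holomorphic extension.* On the strip $|\operatorname{Im}y|<\tau/R$, the phases $a_t\xi\cdot\operatorname{Im}y$ lie in $[-1,1]$. The denominator of $m_t(y)$ therefore has modulus at least half of its value at $\operatorname{Re}y$. So $m_t$ is holomorphic on this strip, with $|m_t|\le2R$ and $|\nabla m_t|\le Ca_t$. In particular, $|\operatorname{Im}m_t(y)|\le Ca_t|\operatorname{Im}y|$.

Run $\hat Y^0$ and $\check Y$ from complex initial points, with real noise. By (5) and Grönwall's inequality, their imaginary parts grow by at most a fixed factor. On a narrower strip, independent of $t$, both flows are therefore holomorphic in the initial point. Their Jacobians across $[t,1]$ are bounded by $C\hat z_t$ and $Cz_t$ respectively, exactly as in (16).

It follows that $|\nabla\hat P_t\phi|\le C\hat z_t$ on a fixed strip. Cauchy's estimates then give $|\nabla F_t(y)|\le C\hat z_t(1+|y|)$ on a narrower one. Variation of constants gives $\mathbb E|\check Y_t|\le C(1+|y|)$. Hence $P_t^*F_t$ is holomorphic on a fixed strip, with

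$$|\nabla P_t^*F_t(y)|\le C\rho_t(1+|y|).$$

Since $p_1(P_t^*F_t)=p_t(F_t)=0$, we also have $|P_t^*F_t(y)|\le C\rho_t(1+|y|^2)$.

*Conclusion.* Because $\int_0^1g\rho<\infty$, the function

$$H=\int_0^1g\,P_t^*F_t\,dt+\phi-p_1(\phi)$$

is holomorphic on the strip. By (22) and Fubini's theorem, $\mathcal B_1(\psi,\phi)=-p_1(\psi H)$. So $H$ vanishes on $D$, and hence on all of $\mathbb R^d$.

Therefore $\mathcal B_1(\psi_\lambda,\phi_\lambda)=0$ for every $\lambda$ and every $\Phi(x)=e^{icx}$. By Lemma 4, the measure $\nu$ of Section C.4 has the same Fourier transform as $\mathrm{Leb}|_{[0,1]}$ at every $c\ne0$, and also at $0$ by continuity. The two measures are thus equal. This forces $\rho_0=0$ and gives (21) with right-hand side zero. Hence $N=\infty$ and $g=\varepsilon+\hat\varepsilon$ almost everywhere. $\square$
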